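# Sharp Suboptimality Bounds for Zero-Order Robust Model Predictive Control with Stable Tubes and Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract:** The zero-order robust optimization (zoRO) algorithm returns feasible but suboptimal solutions of robustified optimal control problems. For a fixed strongly regular problem, its error is known to be $O(\sigma)$ in the uncertainty level $\sigma$. We determine how the error depends on the horizon $N$ and on a modulus $\kappa\ge0$ of linear independence of the nearly active constraints. We assume uniformly smooth data, exponentially stable tube dynamics, and uniform Mangasarian–Fromovitz and strong second-order conditions at a nominal solution. For $\sigma$ below a threshold, zoRO solutions exist near the nominal one. Each differs from the local optimum by at most $C\sigma/\sqrt{\sigma+\kappa+1/(N+1)}$ at every stage, and its average excess cost per stage is at most $C\sigma^2$. The threshold and $C$ depend on neither $N$ nor $\kappa$, and $\kappa=0$ is allowed. A family of examples attains both bounds up to constant factors. In particular, the worst-case error in the first input over this problem class is of order $\sqrt\sigma$.

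*Keywords:* model predictive control, robust optimization, sensitivity analysis

## 1. INTRODUCTION

Tube-based model predictive control (MPC) protects constraints against disturbances by tightening them with back-off terms. For ellipsoidal tubes, these terms come from a Lyapunov recursion along the nominal trajectory (Houska, 2011). Including the recursion in the optimal control problem (OCP) roughly squares the number of states. The zoRO algorithm of Zanelli et al. (2021) avoids this by ignoring the derivative of the recursion with respect to the trajectory. Its subproblems have nominal size, and its fixed points are feasible but in general not optimal. The main result on this loss is (Zanelli et al., 2021, Theorem 5): if the Karush–Kuhn–Tucker (KKT) system is strongly regular at zero uncertainty, then the zoRO solution and the optimal solution differ by $O(\sigma)$.

That result concerns one fixed problem, and strong regularity requires the linear independence constraint qualification (LICQ). With state constraints, LICQ can fail, or it can deteriorate as constraints stay active over more stages. The constant in the estimate may then blow up, and the admissible range of $\sigma$ may shrink to zero. The result therefore does not say whether, for a given $\sigma$ and a long horizon, the input applied to the plant is close to the optimal one.

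### 1.1 Contribution and related work

We replace LICQ by a uniform Mangasarian–Fromovitz constraint qualification (MFCQ). We also assume uniformly smooth nominal data, a uniform strong second-order sufficient condition (SSOSC), and back-offs with fading memory, which stable tubes provide. For $\sigma\le\sigma_0$, we prove that zoRO solutions $\tilde y$ exist near the nominal solution and that each satisfies

$$
\max_k|\tilde y_k-\bar y_k|\le \frac{C\sigma}{\sqrt{\sigma+\kappa+1/(N+1)}},\qquad 0\le\frac{f(\tilde y)-f(\bar y)}{N+1}\le C\sigma^2 . \tag{1}
$$

Here $\bar y$ is the locally optimal trajectory, $f$ is the cost, and $\kappa\in[0,1]$ measures linear independence at $\tilde y$ (Theorem 11). The constants and the stagewise radius of the neighborhood do not depend on $N$ or $\kappa$. Both bounds are sharp, simultaneously in $\sigma$, $\kappa$ and $N$ (Theorem 14). For the iteration that solves its subproblems exactly, we show that the first bound is reached after $\lceil\log_2\log_2(1/\sigma)\rceil$ steps, whether or not the iterates converge (Theorem 12).

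Lahr et al. (2023) extended the local convergence theory of zoRO to state-dependent uncertainty. Frey et al. (2024) and Messerer et al. (2025) carried the original arguments over to fully frozen back-offs and to Riccati feedback gains. These analyses concern a fixed strongly regular problem. Gao et al. (2023) identified situations in which zoRO is exact. Feng et al. (2020) and Messerer and Diehl (2021) recover optimality by a gradient correction, which needs the derivatives that zoRO omits. The latter paper also obtains a contraction rate proportional to $\sigma$ for a stable active set.

We view a zoRO solution as the solution of a problem with a linearly perturbed cost, as in (Bock et al., 2007; Messerer et al., 2025). For one fixed smooth problem, classical perturbation theory already handles MFCQ in place of LICQ (Kojima, 1980; Robinson, 1982; Mordukhovich and Outrata, 2013). An $O(\sigma)$ distance and an $O(\sigma^2)$ cost gap can be deduced from it, with constants and a range of $\sigma$ that depend on the problem. Horizon-independent estimates are the subject of the theory of exponentially decaying sensitivity (Na and Anitescu, 2020; Shin et al., 2022; Lin et al., 2022). That theory relies on uniform LICQ, which corresponds to $\kappa$ bounded away from zero in (1). Our contribution is the sharp bound for all $\kappa\ge0$ on a common range of $\sigma$. The exponential weights in our proofs go back to Combes and Thomas (1973), and Lemma 7 is a stagewise version of the multiplier bound of Gauvin (1977).

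### 1.2 Notation

Vectors are split into stages, $v=(v_0,\dots,v_N)$. The stage norm $|v_k|$ is Euclidean, with two exceptions. Values and shifts of inequality constraints carry the maximum norm, and their multipliers $\eta_k$ carry the 1-norm. For a multiplier $p=(\lambda,\eta)$ we set $|p_k|=|\lambda_k|+|\eta_k|$.

A positive sequence $\omega$ is an *$\alpha$-weight* if $\omega_k\le e^{\alpha|k-i|}\omega_i$ for all $i,k$. It is *normalized* if $\sum_k\omega_k=1$. We write $(\Omega v)_k=\omega_kv_k$ and

$$
\|v\|_\infty=\max_k|v_k|,\qquad \|v\|^2=\sum_k|v_k|^2,\qquad \|v\|_\omega^2=\sum_k\omega_k|v_k|^2 .
$$

For normalized weights, $\|v\|_\omega\le\|v\|_\infty$. Matrices carry the spectral norm, and gradients are transposed Jacobians. Given $v$ and $v'$, we put $\Delta v=v'-v$.

## 2. ROBUSTIFIED OPTIMAL CONTROL OVER LONG HORIZONS

For a system $s_+=\psi(s,u,w)$ with disturbance $w$, consider the OCP

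$$
\begin{aligned}
\min_{s,u}\quad&\sum_{k=0}^{N-1}l(s_k,u_k)+l_N(s_N)\\
\text{s.t.}\quad&s_0=x,\quad s_{k+1}=\psi(s_k,u_k,0),&&k=0,\dots,N-1,\\
&h_k(y_k)+\sigma\beta_k(y)\le0,&&k=0,\dots,N,
\end{aligned} \tag{2}
$$

where $y_k=(s_k,u_k)$ and $y_N=s_N$. The tube has shape matrices $\sigma^2\Sigma_k$, and

$$
\Sigma_0=\bar\Sigma,\qquad \Sigma_{k+1}=A_k\Sigma_kA_k^\top+B_kW_kB_k^\top,\qquad \beta_{k,j}=\sqrt{\nabla_sh_{k,j}^\top\Sigma_k\nabla_sh_{k,j}}. \tag{3}
$$

Here $A_k$ and $B_k$ are the Jacobians of $\psi$ with respect to $s$ and $w$ at $(y_k,0)$, and $\bar\Sigma,W_k\succeq0$. A prestabilizing feedback can be included in $\psi$. Constraints that are not robustified have $\beta_{k,j}=0$.

We study the more general program

$$
\min_y\ f(y)=\sum_{k=0}^Nf_k(y_k)\quad\text{s.t.}\quad g(y)=0,\quad h(y)+\sigma\beta(y)\le0, \tag{4}
$$

where $g_k(y)=g_k^0(y_k)+g_k^-(y_{k-1})$, $g_0^-=0$, and $h_k$ depends only on $y_k$. With $N=0$, this includes the general program (9) of Zanelli et al. (2021) after elimination of the tube variables.

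Let $\mathcal L(y,p)=f(y)+\lambda^\top g(y)+\eta^\top h(y)$ be the nominal Lagrangian. All points of interest solve a system of the form

$$
\mathrm K(c,b):\qquad \nabla_y\mathcal L(y,p)+c=0,\qquad g(y)=0,\qquad 0\le\eta\ \perp\ h(y)+b\le0. \tag{5}
$$

A *KKT point* of (4) solves $\mathrm K(\sigma\Xi\eta,\sigma\beta(y))$, where column $(k,j)$ of $\Xi$ is a Clarke subgradient of $\beta_{k,j}$ at $y$. A *zoRO point* solves $\mathrm K(\sigma D(y)\eta,\sigma\beta(y))$, where the block diagonal matrix $D(y)=\operatorname{diag}(D_0(y),\dots,D_N(y))$ is the part of the back-off gradient that the algorithm retains. Every zoRO point is feasible for (4).

In (Zanelli et al., 2021), $D_k$ is the gradient of $\beta_k$ with respect to $y_k$ at fixed $\Sigma_k$. In (Frey et al., 2024), $D=0$. The two choices agree for affine constraints. The second remains well defined when a square root in (3) vanishes.

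### 2.1 Assumptions

Let $(y^*,p^*)$ solve $\mathrm K(0,0)$. Fix $L\ge1$, $\delta\in(0,1]$, $\rho\in(0,1)$ and a nondecreasing function $\varpi\ge0$ with $\varpi(t)\to0$ as $t\to0$. Let $\mathcal U=\{y:\|y-y^*\|_\infty\le\delta\}$, and let

$$\mathcal I=\{(k,j):h_{k,j}(y_k^*)\ge-\delta\}$$

index the nearly active constraints. Let $\Lambda$ be the convex set of all $p$ such that $\eta\ge0$, $\eta$ is supported in $\mathcal I$, and $\|\nabla_y\mathcal L(y^*,p)\|_\infty\le\delta$.

**Assumption 1.** On $\mathcal U$, the functions $f_k,g_k^0,g_k^-,h_{k,j}$ are $C^2$. Their first and second derivatives have operator norm at most $L$, and the second derivatives have modulus of continuity $\varpi$.

**Assumption 2.** For $y,y'\in\mathcal U$, we have $|\beta_k(y)|\le L$ and

$$
|\beta_k(y')-\beta_k(y)|\le L\sum_i\rho^{|k-i|}|\Delta y_i|. \tag{6}
$$

Each function $\beta_{k,j}(y)+\frac L2\sum_i\rho^{|k-i|}|y_i|^2$ is convex on $\mathcal U$. The matrix $D$ is continuous on $\mathcal U$, with columns of norm at most $L$.

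**Assumption 3** (uniform MFCQ). We have $\|\nabla g(y^*)\lambda\|\ge\delta\|\lambda\|$ for all $\lambda$. There is a $d$ with $\|d\|_\infty\le1$, $\nabla g(y^*)^\top d=0$ and $\nabla h_{k,j}(y_k^*)^\top d_k\le-\delta$ for all $(k,j)\in\mathcal I$.

**Assumption 4** (uniform SSOSC). For all $p\in\Lambda$ and all $v$,

$$
v^\top\nabla_y^2\mathcal L(y^*,p)v+L\|\nabla g(y^*)^\top v\|^2+L\sum_{k,j}\eta_{k,j}\big(\nabla h_{k,j}(y^*_k)^\top v_k\big)^2\ge\delta\|v\|^2. \tag{7}
$$

Write $J(y)p=\nabla g(y)\lambda+\nabla h(y)\eta$. The *linear independence modulus* $\kappa(y)$ is the largest number in $[0,1]$ such that

$$
\|J(y)p\|\ge\kappa(y)\|p\|\quad\text{whenever $\eta$, of any sign, is supported in $\mathcal I$.} \tag{8}
$$

We make no assumption on $\kappa(y)$. Stable tubes satisfy the conditions on $\beta$, even when they are singular and $\beta$ is not differentiable.

**Proposition 5.** Let $K\ge1$ and $\theta\in(0,1)$. In (2)–(3), let $\psi$ and $h_{k,j}$ be $C^3$, with derivatives of orders one to three bounded by $K$ within distance $1/K$ of the nominal trajectory. Let $\|\bar\Sigma\|,\|W_k\|\le K$, and let $\|A_{k-1}\cdots A_i\|\le K\theta^{k-i}$ at $y^*$ for all $i\le k$. Then the conditions on $\beta$ in Assumption 2 and the first condition in Assumption 3 hold, with $L,\delta,\rho$ depending only on $K$ and $\theta$.

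**Proof.** Let $K'$ denote numbers that depend only on $K$ and $\theta$. Choose an integer $T$ with $K\theta^T\le1/4$. For small $\delta$, every product of $T$ consecutive matrices $A_k$ has norm at most $1/2$ on $\mathcal U$. Hence $\|A_{k-1}\cdots A_i\|\le K'\theta_1^{k-i}$ on $\mathcal U$, with $\theta_1=2^{-1/T}$.

Unrolling (3) gives $\beta_{k,j}=|v|$, where $v=(v^0,\dots,v^k)$ and

$$
v^i=R_i^\top(A_{k-1}\cdots A_i)^\top\nabla_sh_{k,j},\qquad R_0=\bar\Sigma^{1/2},\qquad R_i=B_{i-1}W_{i-1}^{1/2}.
$$

Differentiate $m\le2$ times in a direction $e$. Each resulting term contains at most three undifferentiated products of consecutive $A$'s, of total length at least $k-i-2$. With $e_{-1}=0$, this gives

$$
|\partial_e^mv^i|\le K'\theta_1^{k-i}\big(|e_{i-1}|+\dots+|e_k|\big)^m .
$$

Sum over $i$, using the Cauchy–Schwarz inequality when $m=2$. With $\rho=\sqrt{\theta_1}$, we get $|v|\le K'$ and $|\partial_e^mv|\le K'\sum_{i\le k}\rho^{k-i}|e_i|^m$ for $m=1,2$. This proves the bound on $\beta$ and (6). The convexity condition holds for each function $\nu^\top v(y)$ with $|\nu|\le1$, hence for their maximum $\beta_{k,j}$.

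Finally, take $g_0=x-s_0$ and $g_{k+1}=\psi(y_k,0)-s_{k+1}$. At $y^*$, the inverse of $\partial g/\partial s$ has blocks $-A_{k-1}\cdots A_i$ for $i\le k$, so its norm is at most $K/(1-\theta)$. □

**Remark 6.** For a single problem, Assumptions 3 and 4 hold for some $\delta$ and $L$ whenever MFCQ holds and the SSOSC holds for every nominal multiplier. Indeed, for small $\delta$ the set $\mathcal I$ is the active set, Assumption 3 holds, and $\Lambda$ is bounded. Suppose that (7) fails for $\delta=1/n$, $L=n$ and arbitrarily large $n$. Passing to a limit gives a nominal multiplier $p$ and a unit vector $v$ with $\nabla g^\top v=0$, $\eta_{k,j}\nabla h_{k,j}^\top v_k=0$ and $v^\top\nabla_y^2\mathcal L\,v\le0$. This contradicts the SSOSC. The stability condition of Proposition 5 is also automatic for a single problem.

## 3. ANALYSIS OF THE ZERO-ORDER ALGORITHM

Assumptions 1–4 hold throughout this section. A *constant* is a positive number that depends only on $(L,\delta,\rho,\varpi)$. The letter $C$ denotes constants that may change from line to line. We work on

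$$\mathcal B=\{y:\|y-y^*\|_\infty\le r\}.$$

The radius $r\le\delta/(4L)$ is a constant with $\rho e^r\le\sqrt\rho$. It is decreased finitely many times in Section 3.1, whose other constants do not depend on $r$, and is then fixed.

The proof compares two solutions of (5) in a weighted norm. A varying weight localizes the estimate, but creates an error proportional to $\alpha$ times the difference of the multipliers. Linear independence absorbs this error when $\alpha$ is of order $\kappa$. Boundedness of the multipliers suffices when $\alpha$ is of order $\sigma$.

### 3.1 Weighted perturbation estimates

Let $\omega$ be an $\alpha$-weight with $\alpha\le1$. Then $|\omega_k-\omega_{k-1}|\le2\alpha\min\{\omega_k,\omega_{k-1}\}$. Only $g_k^-$ couples different stages of the nominal problem. With derivatives taken at any point of $\mathcal U$, we therefore have

$$
|\lambda^\top(\nabla g^\top\Omega-\Omega\nabla g^\top)v|\le2L\alpha\sum_{k\ge1}\min\{\omega_k,\omega_{k-1}\}|\lambda_k||v_{k-1}|, \tag{9}
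$$

$$
\|(J\Omega^{1/2}-\Omega^{1/2}J)p\|\le2L\alpha\|p\|_\omega,\qquad \|(\nabla g^\top\Omega^{1/2}-\Omega^{1/2}\nabla g^\top)v\|\le2L\alpha\|v\|_\omega. \tag{10}
$$

Now let $y,y'\in\mathcal B$, $\alpha\le r$ and $\eta\ge0$. By (6), block $i$ of a subgradient of $\beta_{k,j}$ has norm at most $L\rho^{|k-i|}$. Young's convolution inequality and the convexity condition in Assumption 2 give

$$
\begin{gathered}
\|\beta(y')-\beta(y)\|_\omega\le C\|\Delta y\|_\omega,\qquad\|\Xi\eta\|_\infty\le C\|\eta\|_\infty,\\
\eta^\top\big(\beta(y')-\beta(y)-\Xi^\top\Delta y\big)\ge-C\|\eta\|_\infty\|\Delta y\|^2,
\end{gathered} \tag{11}
$$

where $\Xi$ is any subgradient matrix at $y$.

**Lemma 7.** There is a constant $C_0$ such that $\|p\|_\infty\le C_0\|J(y)p\|_\infty$ whenever $y\in\mathcal B$ and $\eta\ge0$ is supported in $\mathcal I$.

**Proof.** Put $q=J(y^*)p$ and $\alpha_1=\delta/(4L)$. For the weight $\omega_k=e^{-\alpha_1|k-m|}$, Assumption 3 and (10) give $\delta\|\lambda\|_\omega\le\|\nabla g(y^*)\lambda\|_\omega+\frac\delta2\|\lambda\|_\omega$. Hence, for every $m$,

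$$
|\lambda_m|\le\frac2\delta\sum_ke^{-\alpha_1|k-m|/2}\big(|q_k|+L|\eta_k|\big).
$$

For any $\alpha$-weight with $\alpha\le\alpha_1/4$, summation yields

$$\sum_k\omega_k|\lambda_k|\le C\sum_k\omega_k(|q_k|+|\eta_k|).$$

Take the inner product of $q$ with $\Omega d$. By Assumption 3 and (9),

$$
\delta\sum_k\omega_k|\eta_k|\le\sum_k\omega_k|q_k|+2L\alpha\sum_k\omega_k|\lambda_k|.
$$

For a small constant $\alpha$, the last two inequalities imply $\sum_k\omega_k|p_k|\le C\sum_k\omega_k|q_k|$. Choosing $\omega_k=e^{-\alpha|k-m|}$ gives $|p_m|\le C\|q\|_\infty$. The claim follows for small $r$, since $\|(J(y)-J(y^*))p\|_\infty\le2Lr\|p\|_\infty$. □

Set $M=2C_0(L+1)$. By Lemma 7, $\|p\|_\infty\le M$ on $\Lambda$. Suppose that $(y,p)$ solves $\mathrm K(c,b)$ with $y\in\mathcal B$ and $\|b\|_\infty\le r$. Its active constraints lie in $\mathcal I$, because $(L+1)r\le\delta$. Thus

$$
\|p\|_\infty\le C_0(L+\|c\|_\infty). \tag{12}
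$$

If also $\|c\|_\infty\le r$, we call $(y,p)$ an *admissible* solution. In that case $\|p\|_\infty\le M$ and $\|\nabla_y\mathcal L(y^*,p)\|_\infty\le Cr$, so $p\in\Lambda$ for small $r$.

**Lemma 8.** Let $y,y'\in\mathcal B$ satisfy $g(y)=g(y')=0$, and let $\|b\|_\infty,\|b'\|_\infty\le r$. Put $\varphi=h(y)+b$ and $\varphi'=h(y')+b'$.

(i) Let $\hat p\in\Lambda$, let $\omega$ be an $r$-weight, and put $\Gamma=\sum_{k,j}\omega_k\hat\eta_{k,j}|\Delta\varphi_{k,j}|$. Then

$$
\Delta y^\top\Omega\nabla_y^2\mathcal L(y^*,\hat p)\Delta y\ge\tfrac{3\delta}4\|\Delta y\|_\omega^2-\Gamma-C\|\Delta b\|_\omega^2. \tag{13}
$$

(ii) If $(y,p)$ is an admissible solution of $\mathrm K(c,b)$ and $\varphi'\le0$, then

$$
f(y')-f(y)\ge\tfrac\delta4\|\Delta y\|^2-c^\top\Delta y+\eta^\top\Delta b-C\|\Delta b\|^2. \tag{14}
$$

**Proof.** Apply (7) to $v=\Omega^{1/2}\Delta y$. The Hessian is block diagonal, so the first term of (7) is the left side of (13). Since $g(y)=g(y')$,

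$$|(\nabla g(y^*)^\top\Delta y)_k|\le Lr(|\Delta y_k|+|\Delta y_{k-1}|).$$

With (10), this bounds the second term by $Cr^2\|\Delta y\|_\omega^2$. Moreover,

$$
|\nabla h_{k,j}(y^*_k)^\top\Delta y_k|\le|\Delta\varphi_{k,j}|+|\Delta b_k|+Lr|\Delta y_k|,\qquad|\Delta\varphi_{k,j}|\le2(L+1)r.
$$

Hence the third term is at most $Cr\Gamma+C\|\Delta b\|_\omega^2+Cr^2\|\Delta y\|_\omega^2$. This proves (i) for small $r$.

For (ii), take $\hat p=p$ and $\omega\equiv1$. Complementarity gives $\Gamma=-\eta^\top\varphi'$. By Taylor's theorem,

$$
\begin{aligned}
f(y')-f(y)-\Gamma-\eta^\top\Delta b&=\mathcal L(y',p)-\mathcal L(y,p)\\
&\ge-c^\top\Delta y+\tfrac12\Delta y^\top\nabla_y^2\mathcal L(y^*,p)\Delta y-C\varpi(r)\|\Delta y\|^2 .
\end{aligned}
$$

Insert (13), use $\Gamma\ge0$, and choose $r$ with $C\varpi(r)\le\delta/8$. □

**Lemma 9.** Let $(y,p)$ and $(y',p')$ be admissible solutions of $\mathrm K(c,b)$ and $\mathrm K(c',b')$. Let $\omega$ be an $\alpha$-weight with $\alpha\le r$. Then

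$$
\|\Delta y\|_\omega^2\le C\big(\|\Delta c\|_\omega^2+\|\Delta b\|_\omega^2+\|\Delta p\|_\omega\|\Delta b\|_\omega+\alpha^2\|\Delta p\|_\omega^2\big). \tag{15}
$$

If $\alpha\le r\kappa(y)$, then

$$
\big(\|\Delta y\|_\omega+\kappa(y)\|\Delta p\|_\omega\big)^2\le C\big(\|\Delta c\|_\omega^2+\|\Delta b\|_\omega^2+\|\Delta p\|_\omega\|\Delta b\|_\omega\big). \tag{16}
$$

**Proof.** Let $\hat p=(p+p')/2\in\Lambda$, and define $\varphi,\varphi',\Gamma$ as in Lemma 8. Let $G$ and $H$ be the averages of $\nabla g$ and $\nabla h$ over the two points $y$ and $y'$. Subtracting the stationarity conditions gives

$$
-\Delta c=\big[\nabla_y\mathcal L(y',\hat p)-\nabla_y\mathcal L(y,\hat p)\big]+G\Delta\lambda+H\Delta\eta .
$$

Take the inner product with $\Omega\Delta y$, and call the three terms on the right $T_1,T_2,T_3$. By Assumption 1 and (13),

$$
T_1\ge\big(\tfrac{3\delta}4-C\varpi(r)\big)\|\Delta y\|_\omega^2-\Gamma-C\|\Delta b\|_\omega^2 .
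$$

For the other two terms we use the trapezoidal identity

$$
\phi(1)-\phi(0)-\tfrac12\big(\phi'(0)+\phi'(1)\big)=\int_0^1(\tfrac12-t)\phi''(t)\,dt .
$$

Its right side does not change when a constant is subtracted from $\phi''$. Apply it along the segment from $y$ to $y'$, and subtract the second derivative at $y^*$. This gives

$$
|(G^\top\Delta y)_k|\le\varpi(r)\big(|\Delta y_k|^2+|\Delta y_{k-1}|^2\big),\qquad|(H^\top\Delta y-\Delta\varphi+\Delta b)_k|\le\varpi(r)|\Delta y_k|^2 .
$$

Complementarity at both points implies $\Delta\eta_{k,j}\Delta\varphi_{k,j}=2\hat\eta_{k,j}|\Delta\varphi_{k,j}|$. Using (9) and $\|\Delta p\|_\infty\le2M$, we obtain

$$
\begin{aligned}
T_2&\ge-2L\alpha\|\Delta p\|_\omega\|\Delta y\|_\omega-C\varpi(r)\|\Delta y\|_\omega^2,\\
T_3&\ge2\Gamma-\|\Delta p\|_\omega\|\Delta b\|_\omega-C\varpi(r)\|\Delta y\|_\omega^2 .
\end{aligned}
$$

For small $r$, the sum of the three estimates yields

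$$
\tfrac\delta2\|\Delta y\|_\omega^2\le\|\Delta y\|_\omega\big(\|\Delta c\|_\omega+2L\alpha\|\Delta p\|_\omega\big)+\|\Delta p\|_\omega\|\Delta b\|_\omega+C\|\Delta b\|_\omega^2,
$$

which implies (15).

Now let $\alpha\le r\kappa(y)$, so that $2L\alpha\le\kappa(y)/2$. We have $J(y)\Delta p=-\Delta c-[\nabla_y\mathcal L(y',p')-\nabla_y\mathcal L(y,p')]$. Applying (8) to $\Omega^{1/2}\Delta p$ and using (10) gives

$$
\kappa(y)\|\Delta p\|_\omega\le2\|J(y)\Delta p\|_\omega\le C\big(\|\Delta y\|_\omega+\|\Delta c\|_\omega\big).
$$

The last term of (15) is therefore at most $Cr^2(\|\Delta y\|_\omega^2+\|\Delta c\|_\omega^2)$, and can be absorbed for small $r$. Together with the last display, this proves (16). □

### 3.2 Suboptimality of the zoRO solutions

We first need solutions to exist on a range of $\sigma$ that does not depend on $N$ or $\kappa$. For $\sigma\ge0$, consider

$$
\min_y\ f(y)+c^\top y\quad\text{s.t.}\quad g(y)=0,\quad h(y)+b+\sigma\beta(y)\le0. \tag{17}
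$$

**Lemma 10.** There is a constant $\varepsilon_0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\|c\|_\infty,\|b\|_\infty,\sigma\le\varepsilon$, then (17) has a KKT point $(y,p)$ with $y\in\mathcal B$. For every such point, $\|p\|_\infty\le M$ and $\|y-y^*\|_\infty\le C\varepsilon^{1/4}\le r/2$, and $y$ is the unique minimizer of (17) over $\mathcal B$.

**Proof.** *Bounds.* A KKT point solves $\mathrm K(c+\sigma\Xi\eta,\,b+\sigma\beta(y))$. For small $\varepsilon_0$, (11) and (12) give $\|p\|_\infty\le C_0(L+1)+\frac12\|p\|_\infty$. Hence $\|p\|_\infty\le M$, both perturbations are at most $C\varepsilon$, and the point is admissible.

Compare it with $(y^*,p^*)$ by (15), using $\alpha=\sqrt\varepsilon\le r$ and $\omega_k=e^{-\alpha|k-m|}$. This gives $|y_m-y_m^*|^2\le C\varepsilon\sum_k\omega_k\le C\sqrt\varepsilon$ for every $m$.

*Optimality.* Let $y'\in\mathcal B$ be feasible. By (14) and (11), the objective of (17) at $y'$ exceeds its value at $y$ by at least

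$$
\tfrac\delta4\|\Delta y\|^2+\sigma\eta^\top\big(\beta(y')-\beta(y)-\Xi^\top\Delta y\big)-C\sigma^2\|\Delta y\|^2\ge\tfrac\delta8\|\Delta y\|^2 .
$$

*Existence.* We use the Fritz John rule (Clarke, 1983, Theorem 6.1.1). It states that a local minimizer of a locally Lipschitz program satisfies the subgradient KKT conditions with a nonnegative factor on the objective, where this factor and the multipliers are not all zero.

At a feasible $y\in\mathcal B$, suppose that $J(y)p+\sigma\Xi\eta=0$ with $\eta\ge0$ supported on active constraints. Lemma 7 and (11) give $\|p\|_\infty\le C\varepsilon\|p\|_\infty$, so $p=0$. This has two consequences. First, every local minimizer in $\mathcal B$ is a KKT point. Second, every feasible $y\in\mathcal B$ is a limit of feasible points at which all inequalities are strict. Otherwise $(y,0)$ would locally minimize a scalar $t$ subject to $g=0$ and $h+b+\sigma\beta\le t\mathbf 1$, and the Fritz John rule would produce a nonzero $p$ of the excluded kind.

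Replace $(c,b,\sigma)$ by $\tau(c,b,\sigma)$. Let $\Theta$ be the set of $\tau\in[0,1]$ for which a KKT point with $y\in\mathcal B$ exists. Then $0\in\Theta$. The set is closed, since the multipliers are bounded and Clarke subdifferentials are bounded and have closed graphs.

To see that it is open in $[0,1]$, let $y$ be the minimizer for some $\tau\in\Theta$. It is interior to $\mathcal B$. Each nearby strictly feasible point stays feasible for $\tau'$ close to $\tau$. Thus minimizers over $\mathcal B$ exist for such $\tau'$. Their limit points as $\tau'\to\tau$ are feasible for $\tau$ and have objective value at most that of $y$, so they equal $y$. These minimizers are therefore interior for $\tau'$ close to $\tau$, and hence are KKT points. It follows that $\Theta=[0,1]$. □

Let $Z=\{z=(y,p):y\in\mathcal B,\ \|p\|_\infty\le M\}$. For $z\in Z$, let $\mathcal T_\sigma(z)$ be the set of solutions $z^+$ of $\mathrm K(\sigma D(y)\eta,\sigma\beta(y))$ with $y^+\in\mathcal B$. These are the KKT points of a nominal problem with frozen back-offs.

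**Theorem 11.** Let Assumptions 1–4 hold. There are constants $r,\sigma_0,C$, depending only on $(L,\delta,\rho,\varpi)$, such that the following holds for every $N\ge0$ and $0<\sigma\le\sigma_0$.

(i) Problem (4) has a unique minimizer $\bar y$ over $\mathcal B$. It is interior to $\mathcal B$ and has a KKT multiplier $\bar p$. There is at least one zoRO point $(\tilde y,\tilde p)$ with $\tilde y\in\mathcal B$.

(ii) Take any such $\bar p$ and any such zoRO point. Put $\kappa=\kappa(\tilde y)$ and $\ell=\big(\sigma+\kappa+\frac1{N+1}\big)^{-1}$. Then every set $S$ of consecutive stages satisfies

$$
\sum_{k\in S}\big(|\tilde y_k-\bar y_k|^2+\kappa^2|\tilde p_k-\bar p_k|^2\big)\le C\sigma^2(|S|+\ell). \tag{18}
$$

In particular, $\|\tilde y-\bar y\|_\infty\le C\sigma\sqrt\ell\le C\sqrt\sigma$.

(iii) If $n_{\rm a}\le N+1$ is the number of stages with $\tilde\eta_k\ne0$, then

$$
\|\tilde y-\bar y\|\le C\sigma\sqrt{n_{\rm a}},\qquad0\le f(\tilde y)-f(\bar y)\le C\sigma^2n_{\rm a}. \tag{19}
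$$

**Proof.** (i) The claims about $\bar y$ are Lemma 10 with $c=0$ and $b=0$.

For $z\in Z$, the perturbations that define $\mathcal T_\sigma(z)$ are at most $C\sigma$. Apply Lemma 10 to these perturbations, with the parameter $\sigma$ in (17) set to zero. It shows that $\mathcal T_\sigma(z)$ is a nonempty subset of $Z$ whose elements share one primal part. The multipliers of that primal part form a polyhedron, so $\mathcal T_\sigma(z)$ is convex. The graph of $\mathcal T_\sigma$ is closed by continuity. Kakutani's theorem gives a fixed point in the compact convex set $Z$, and this is a zoRO point. Conversely, (12) shows that every zoRO point with $\tilde y\in\mathcal B$ lies in $Z$ and is admissible, provided $\sigma_0$ is small.

(ii) Let $\alpha=r\max\{\sigma,\kappa\}$, let $\omega$ be a normalized $\alpha$-weight, and define

$$E_\omega(z)=\|y-\tilde y\|_\omega+\kappa\|p-\tilde p\|_\omega .$$

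Let $z$ be an admissible solution of $\mathrm K(c,\sigma\beta(\hat y))$, where $\hat y\in\mathcal B$ and $\|c\|_\infty\le C\sigma$. Its differences from the zoRO point satisfy

$$
\|\Delta c\|_\omega+\|\Delta b\|_\omega\le C\sigma,\qquad\|\Delta b\|_\omega\le C\sigma\|\hat y-\tilde y\|_\omega,\qquad\|\Delta p\|_\omega\le2M .
$$

If $\kappa\ge\sigma$, apply (16). If $\kappa<\sigma$, apply (15) and note that $(\alpha+\kappa)\|\Delta p\|_\omega\le C\sigma$. In both cases,

$$
E_\omega(z)^2\le C\big(\sigma^2+\sigma\|\hat y-\tilde y\|_\omega\big). \tag{20}
$$

For $z=(\bar y,\bar p)$ we have $\hat y=\bar y$, so (20) implies $E_\omega(z)\le C\sigma$.

Choose $\omega_k$ proportional to $e^{-\alpha\operatorname{dist}(k,S)}$. The normalizing sum is at most $\min\{N+1,|S|+2/\alpha\}\le|S|+6\ell/r$, which proves (18). The stagewise bound is the case $|S|=1$, since $\ell\ge1/3$ for $\sigma_0\le1$.

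(iii) Apply (14) at the zoRO point with $y'=\bar y$ and $b'=\sigma\beta(\bar y)$. Here $\|c\|\le L\sigma\|\tilde\eta\|$ and $\|\Delta b\|\le C\sigma\|\Delta y\|$. Since $\tilde y$ is feasible, for small $\sigma_0$ we get

$$
0\le f(\tilde y)-f(\bar y)\le C\sigma\|\tilde\eta\|\|\Delta y\|-\tfrac\delta8\|\Delta y\|^2 .
$$

Both bounds in (19) follow, because $\|\tilde\eta\|^2\le M^2n_{\rm a}$. □

By (18), the root mean square error is $O(\sigma)$ on every window of at least $\ell$ stages. Section 4 shows that a fixed fraction of the squared error allowed on such a window can fall on the first input.

### 3.3 Behavior of the zoRO iterates

We consider the iteration $z^{t+1}\in\mathcal T_\sigma(z^t)$. For $D=0$, it is the scheme of Frey et al. (2024) with the subproblems solved to convergence in $\mathcal B$.

**Theorem 12.** In the setting of Theorem 11, fix a zoRO point and let $\kappa$ and $\ell$ be as in part (ii). Let $z^0\in Z$ and $z^{t+1}\in\mathcal T_\sigma(z^t)$.

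(i) For all $t\ge0$,

$$
\|y^t-\bar y\|_\infty\le C\sigma^{1-2^{-t}}\sqrt\ell. \tag{21}
$$

The right side is at most $2C\sigma\sqrt\ell$ once $t\ge\log_2\log_2(1/\sigma)$.

(ii) Suppose that $\kappa>0$ and that each column of $D_k$ satisfies the Lipschitz bound (6). With $E(z)=\|y-\tilde y\|+\kappa\|p-\tilde p\|$, there is a constant $C_1$ such that

$$
E(z^{t+1})\le C_1\frac\sigma\kappa E(z^t). \tag{22}
$$

If $C_1\sigma<\kappa$, the zoRO point is unique in $Z$, and the iteration converges to it from every $z^0\in Z$.

**Proof.** (i) Take the weight from the proof of Theorem 11 with $S=\{m\}$, and put $F_t=\max\{1,\|y^t-\tilde y\|_\omega/\sigma\}$. Inequality (20) with $\hat y=y^t$ gives $F_{t+1}^2\le CF_t$, where we may take $C\ge1$. Since $F_0\le1/\sigma$, induction yields $F_t\le C\sigma^{-2^{-t}}$. Now use $1/\omega_m\le C\ell$ and Theorem 11(ii).

(ii) More generally, let $z\in Z$, $\sigma'\in[0,\sigma_0]$ and $z^+\in\mathcal T_{\sigma'}(z)$. Put $\mu=(\sigma E(z)+|\sigma'-\sigma|\sqrt{N+1})/\kappa$. The perturbations of $z^+$ and of the zoRO point differ by $\|\Delta c\|\le C\mu$ and $\|\Delta b\|\le C\kappa\mu$. By (16) with $\omega\equiv1$, we have $E(z^+)^2\le C(\mu^2+\mu E(z^+))$. Hence

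$$
E(z^+)\le\frac{C_1}\kappa\Big(\sigma E(z)+|\sigma'-\sigma|\sqrt{N+1}\Big). \tag{23}
$$

Taking $\sigma'=\sigma$ proves the claims. □

**Remark 13.** These results contain (Zanelli et al., 2021, Theorem 5) whenever the nominal point is a local minimizer. At such a point, strong regularity is equivalent to LICQ and the SSOSC (Dontchev and Rockafellar, 1996), and eliminating the tube variables affects neither condition at $\sigma=0$. The smoothness used in that theorem and Remark 6 then give Assumptions 1–4, with $D$ Lipschitz and $\kappa(y^*)>0$.

By Lemma 10, $\kappa(\tilde y)\ge\kappa(y^*)/2$ for small $\sigma$. Thus (18) gives the $O(\sigma)$ primal-dual bound, and (23) with $z=z^+$ gives uniqueness and Lipschitz dependence on $\sigma$. The tube variables and their multipliers are smooth functions of $(\sigma,y,\eta)$ and inherit these properties.

### 3.4 Illustrative example

The order $\sigma/\kappa$ in (22) cannot be improved. Let $N=0$, $y=(a,v)\in\mathbb R^2$, $\kappa\in(0,1]$, $D=0$ and

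$$
f=\tfrac12(a^2+v^2)-a,\qquad h_\pm=a\pm\kappa v,\qquad\beta_\pm=1\mp v .
$$

Assumptions 1–4 hold at $y^*=0$ with parameters independent of $\kappa$, and $\kappa(y)=\kappa$. For small $\sigma$ and small $|v|\le\kappa^2/\sigma$, one iteration maps $(a,v)$ to $(-\sigma,\sigma v/\kappa)$. Indeed, both constraints are active there, with multipliers $\eta_\pm=(1+\sigma\mp\sigma v/\kappa^2)/2\ge0$.

The local rate is therefore exactly $\sigma/\kappa$. For $\sigma=\kappa$ there is a whole segment of zoRO points, and for $\sigma>\kappa$ the zoRO point $(-\sigma,0)$ is repelling. Theorem 11 and (21) apply in all of these cases.

## 4. WORST-CASE EXAMPLE

We now show that (1) is sharp, already for strongly regular OCPs with three states, one input and affine constraints.

**Theorem 14.** There is an absolute constant $\sigma_1>0$ with the following property. For all $N\ge2$, $\kappa_0\in[0,1/12]$ and $\sigma\in(0,\sigma_1]$, there is an OCP (2)–(3) that satisfies Assumptions 1–4 with $(L,\delta,\rho,\varpi)=(4,\frac13,\frac12,0)$, satisfies LICQ with $\kappa(y)\ge\kappa_0$, and has a zoRO point in $\mathcal B$ with

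$$
|\tilde u_0-\bar u_0|\ge\frac{\sigma}{25\sqrt{\sigma+\kappa_0+1/(N+1)}},\qquad f(\tilde y)-f(\bar y)\ge\frac{\sigma^2N}{200}. \tag{24}
$$

**Proof.** Let $r$ and $\sigma_0$ belong to the stated parameters. With the convention $1/0=\infty$, put

$$
\sigma_1=\min\Big\{\sigma_0,\frac1{12},\frac{r^2}4\Big\},\qquad n=\Big\lfloor\min\Big\{N-1,\frac1{12\kappa_0},\frac1{12\sigma}\Big\}\Big\rfloor\ge1 .
$$

*The problem.* Take $s=(s^1,s^2,s^3)$ and

$$
\psi(s,u,w)=(u,\,w,\,uw),\qquad l=\tfrac12u^2,\qquad l_N=0,\qquad x=0,\qquad\bar\Sigma=\mathbb I,\qquad W_k=1 .
$$

Let $\gamma_0=n^{-1/2}$, $\gamma_1=\dots=\gamma_n=1$ and $(u_0^*,\dots,u_n^*)=-(\gamma_0,2,\dots,2,1)$. Stage $0$ has no inequality constraint. For $k=1,\dots,n$, let

$$
h_k=\gamma_{k-1}(s_k^1-u_{k-1}^*)+u_k-u_k^*+s_k^2-(-1)^k\gamma_{k-1}\big(s_k^3-u_{k-1}^*s_k^2\big).
$$

Place $\lfloor N/(n+1)\rfloor$ copies of this block of $n+1$ stages one after another. The remaining stages are unconstrained and have $u_k^*=0$. The constraints are affine, so $D=0$ in both variants of zoRO.

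After elimination of the states, the blocks decouple. In the variables $\xi_k=\gamma_k(u_k-u_k^*)$, one block reads, up to an additive constant in the cost,

$$
\begin{aligned}
\min_\xi\quad&\frac n2\xi_0^2+\sum_{k=1}^n\Big(\frac12\xi_k^2-\xi_{k-1}-\xi_k\Big)\\
\text{s.t.}\quad&\xi_{k-1}+\xi_k+\sigma\big|1-(-1)^k\xi_{k-1}\big|\le0,\qquad k=1,\dots,n .
\end{aligned}
$$

The nominal solution is $\xi=0$, with multipliers $\eta_k=1$.

*The assumptions.* We have $|\nabla h_k|\le\sqrt{12}$, and the back-offs are affine on $\mathcal U$. This gives Assumptions 1 and 2. The state components of $\nabla g\,\lambda$ equal $-\lambda$. Assumption 3 therefore holds with the direction that lowers every input, and every $s_k^1$ with $k\ge1$, by $1/2$. Assumption 4 follows from $\|v\|^2\le3\|v_u\|^2+2\|\nabla g^\top v\|^2$, where $v_u$ collects the input components.

Let $q=Jp$. For $1\le k\le n$, the components of $q$ that belong to $u_k$ and $s_{k+1}^1$ add up to $\eta_k+\eta_{k+1}$, with $\eta_{n+1}=0$. Inverting this bidiagonal system in each block gives $\|\eta\|\le\sqrt2\,n\|q\|$. Also $\|\lambda\|\le\|q\|+4\|\eta\|$. Hence $\|p\|\le9n\|q\|$, and $\kappa(y)\ge1/(9n)\ge\kappa_0$.

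*The two solutions.* We look for points at which all constraints are active. With $\zeta_k=\eta_k-1$ for $1\le k\le n$ and $\zeta_{n+1}=0$, the conditions are

$$
n\xi_0+\zeta_1+c_0=0,\qquad\xi_k+\zeta_k+\zeta_{k+1}+c_k=0,\qquad\xi_{k-1}+\xi_k+b_k=0, \tag{25}
$$

for $k=1,\dots,n$. Here $b_k=\sigma(1-(-1)^k\xi_{k-1})$. A zoRO point has $c=0$. A KKT point has $c_k=\sigma(-1)^k\eta_{k+1}$ for $k<n$, and $c_n=0$.

First regard $b$ and $c$ as given, and put $\pi_k=\sum_{j=1}^k(-1)^jb_j$. The multipliers cancel in the alternating sum of the stationarity equations. Thus (25) has a unique solution, with

$$
(-1)^k\xi_k=\xi_0-\pi_k,\qquad2n\xi_0=\sum_{k=1}^n\pi_k-\sum_{k=0}^n(-1)^kc_k .
$$

It satisfies $\|\xi\|_\infty\le\frac32\|\pi\|_\infty+\|c\|_\infty$ and $\|\zeta\|_\infty\le n(\|\xi\|_\infty+\|c\|_\infty)$.

Now evaluate $b$ and either choice of $c$ at a point of the box $\|\xi\|_\infty\le1/n$, $\|\zeta\|_\infty\le1/2$. Then $\|\pi\|_\infty\le2\sigma$ and $\|c\|_\infty\le\frac32\sigma$. The resulting solution of (25) has $\|\xi\|_\infty\le\frac92\sigma\le1/n$ and $\|\zeta\|_\infty\le6n\sigma\le1/2$, so it lies in the box again. Brouwer's theorem gives a zoRO point $\tilde\xi$ and a KKT point $\bar\xi$, with all $\eta_k\ge1/2$. Both satisfy $\|y-y^*\|_\infty\le\frac92\sigma\sqrt{2n}\le2\sqrt\sigma\le r$.

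*Their distance.* Let $e=\tilde\xi-\bar\xi$. Subtracting the constraint equations gives

$$(-1)^ke_k=\vartheta_ke_0,\qquad\vartheta_k=\prod_{j=1}^k\big(1-(-1)^j\sigma\big)\in(0,1+\sigma].$$

Subtracting the alternating sums of the stationarity equations gives

$$
\Big(n+\sum_{k=1}^n\vartheta_k\Big)e_0=\sigma\sum_{k=1}^n\bar\eta_k\ge\frac{\sigma n}2 .
$$

Hence $e_0\ge\sigma/5$ and $\tilde u_0-\bar u_0=\sqrt n\,e_0\ge\sigma\sqrt n/5$. The first bound in (24) follows from $24n\ge(\sigma+\kappa_0+1/(N+1))^{-1}$.

In the inputs, the problem is convex with cost $\frac12\|u\|^2$, so $f(\tilde y)-f(\bar y)\ge\frac12\|\tilde u-\bar u\|^2$. There are at least $N/(4n)$ blocks, and each contributes at least $\sigma^2n/50$. This proves the second bound. □

The instance depends on $\sigma$ through the block length $n$. Taking $\kappa_0=0$ and $N\ge1/\sigma$ shows that the worst-case error in the first input over this class is of order exactly $\sqrt\sigma$, although each instance is strongly regular and obeys an $O(\sigma)$ estimate of its own.

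## 5. CONCLUSIONS

Under uniform smoothness, MFCQ and second-order conditions, and for back-offs with fading memory, we determined the worst-case suboptimality of zoRO up to constant factors. For small $\sigma$, the average excess cost per stage is $O(\sigma^2)$ for every horizon, with or without LICQ. The stagewise error is $O(\sigma)$ when the horizon is bounded or linear independence is uniform, and $O(\sqrt\sigma)$ in general. These are local results around a nominal minimizer. They apply to zoRO points however these are computed, whereas our bounds on the iterates assume exactly solved subproblems. We leave open whether (21) has an analogue when only one quadratic program is solved per back-off update.
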